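# A phase transition in kernel choice for linear time two-sample tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel of a linear time two-sample test based on the maximum mean discrepancy (MMD) is commonly learned on held-out data. We ask whether those data would be better spent on the test itself. For distributions separated by $\rho$ in an unknown direction among $D$ features, we determine the exact limiting worst-case power. It is discontinuous at the sample size $n_*=D/(6\rho^4)$. Below $n_*$, no selection rule based on the summands of the statistic repays its training data, whatever family of kernels it searches, and it is optimal not to train. Above $n_*$, a spectral rule has power tending to one. At level 5%, the optimal power jumps from 14% to 100%. We also obtain the exact power envelope when the data need not be split, and attain it by learning the kernel online. The threshold arises because each summand forgets which sample is which. A rule that keeps this information needs only order $n_*^{2/3}$ observations, and should train on two thirds of them.

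## 1 Introduction

A two-sample test uses observations from distributions $p$ and $q$ to decide whether $p=q$. For large data sets, a convenient statistic is the linear time estimate of the MMD [7], which averages a function $h_k$ over disjoint groups of four observations. Gretton et al. [8] choose the kernel $k$ by maximizing the ratio of the mean of $h_k$ to its standard deviation on a training sample. They prove consistency for fixed $p$, $q$ and base kernels. In that limit, however, every characteristic kernel already has power tending to one. This leaves open whether a useful kernel can be learned while the testing problem is still hard.

Later work does not settle the question. Liu et al. [14] prove uniform convergence of the analogous quadratic time criterion. Kübler et al. [12] note the lack of a principled splitting proportion, and avoid splitting for a fixed set of base statistics. The optimal proportion is also left open for the witness tests of [13]. The high-dimensional power formula of [16] and the lower bounds of [4] concern fixed kernels. The separation guarantee for aggregated incomplete statistics in [17] does not tend to zero when the design has linear size. Recent fast minimax tests, such as [3], use different statistics.

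We give matching upper and lower bounds, with exact constants and no restriction on the family of kernels. Our starting point is that $h_k$ is unchanged when the two samples are exchanged within a single group. A learner that sees only these summands must therefore find the difference between $p$ and $q$ as a rank one perturbation of a random matrix. We show that $m<n_*$ training observations multiply the squared criterion by at most $1/(1-m/n_*)$, and that this factor is attained. It never makes up for the test observations given up, unless the total sample size exceeds $n_*$. In that case the factor can be made to diverge.

Several ideas in the proofs come from other subjects. The spectral transition is that of spiked Wigner matrices [1], and second moment bounds of our type are familiar from block models [15]. The resolvent that serves as our optimal kernel approximates the correlation matrix of the Sherrington–Kirkpatrick model [2, 5]. The envelope in Theorem 3 has the form known for Gaussian spiked matrices [6], and its proof uses the variance matching argument of small subgraph conditioning [11]. Learning a test from the past of a stream is standard in sequential testing [18]. Our matrices have dependent, non-Gaussian entries, so we prove the facts we need about them directly.

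Section 2 describes the test and the alternatives. Section 3 determines how good a learned kernel can be. Section 4 gives the optimal split, and then removes in turn the requirement to split and the restriction on the learner. Section 5 contains examples.

## 2 The linear time test, and a family of alternatives

We first recall the test, and then express its power in terms of a matrix.

### 2.1 Statistic, power, and selection rules

Kernels are bounded, measurable and positive definite. For a quadruple $v=(x,x',y,y')$ of independent points, with $x,x'\sim p$ and $y,y'\sim q$, put

$$h_k(v)=k(x,x')+k(y,y')-k(x,y')-k(x',y).$$

Let $\eta_k$ and $\sigma_k^2$ be its mean and variance. We have $N=m+n$ observations from each distribution, with $m$ and $n$ even. A *rule* selects a kernel from the first $m/2$ quadruples. The test rejects if the studentized mean of $h_k$ over the other $n/2$ quadruples exceeds $z_\alpha=\Phi^{-1}(1-\alpha)$. Following [8], we measure the power of such a split test by

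$$\pi(k)=\Phi\left(\sqrt{n/2}\;\eta_k/\sigma_k-z_\alpha\right),\tag{1}$$

with the convention $0/0=0$. Suppose that, conditionally on the training data, the selected kernel satisfies

$$\mathbf E(h_k-\eta_k)^4/(n\sigma_k^4)=o_P(1).\tag{2}$$

Then the sample variance is consistent, and Lyapunov's theorem shows that (1) is the true conditional rejection probability up to $o_P(1)$. We verify (2) for the optimal procedures. Our upper bounds on (1) do not assume it.

A rule or test is *swap-invariant* if it is unchanged when any one quadruple $(x,x',y,y')$ is replaced by $(y,y',x,x')$. Every function of the values $h_k(v_i)$, over any collection of kernels, is swap-invariant. This covers the *opt*, *max-ratio*, *max-mmd* and $l_2$ rules of [8], and the linear time tests of [12]. The median heuristic is also swap-invariant.

### 2.2 Alternatives, and the gain of a kernel

Let $\mu$ be a probability measure on $\mathcal X$, and let $\phi:\mathcal X\to\mathbb R^D$ satisfy

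$$\mathbf E_\mu\phi=0,\qquad \mathbf E_\mu\phi\phi^\top=I,\qquad \sup_x\|\phi(x)\|^2\le CD.$$

Both are known to the learner. Throughout, $C$ denotes a constant independent of $D$, and $\|\cdot\|$ is the Euclidean or operator norm. Writing $f_a=a^\top\phi$, we test $p=q=\mu$ against

$$p=(1+f_a)\mu,\quad q=(1-f_a)\mu,\qquad a\in\mathcal A:=\{a:\|a\|=\rho,\ \|f_a\|_\infty\le\delta\}.$$

We write $a=\rho\theta$, and denote the law of the data by $P_a$.

All limits are taken as $D\to\infty$ with $0<\rho\le\delta\to0$. We assume that a uniformly random $\theta\in\{\pm D^{-1/2}\}^D$ satisfies $\rho\theta\in\mathcal A$ with probability tending to one (see Section 5). Let $\Pi$ be the law of $\theta$ conditioned on this event.

Define the critical sample size and the *gain* of a kernel by

$$n_*=\frac{D}{6\rho^4},\qquad J(k)=\frac{\sqrt D}{2\rho^2}\,\frac{\eta_k}{\sigma_k}.$$

Then (1) becomes

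$$\pi(k)=\Phi\left(\sqrt{n/(3n_*)}\;J(k)-z_\alpha\right).\tag{3}$$

For a matrix $K\succeq0$, let $k_K(x,x')=\phi(x)^\top K\phi(x')$.

**Lemma 1.** *Given a kernel $k$, let $K=\iint k(x,x')\phi(x)\phi(x')^\top d\mu(x)\,d\mu(x')\succeq0$. Uniformly over $k$ and $a\in\mathcal A$,*

$$J(k)\le(1+O(\delta))\,\sqrt D\;\theta^\top K\theta/\|K\|_F,$$

*with equality when $k=k_K$. In that case $\sigma_k^2=(4+O(\delta))\|K\|_F^2$.*

*Proof.* Since $p-q=2f_a\mu$, we have $\eta_k=4a^\top Ka$. Replacing $k$ by its doubly $\mu$-centered version $\tilde k$ leaves $h_k$ unchanged, and makes its four terms centered and orthogonal under $P_0$. By Bessel's inequality,

$$\operatorname{Var}_0h_k=4\|\tilde k\|^2_{L^2(\mu\otimes\mu)}\ge4\|K\|_F^2,$$

with equality for $k_K$. The density of one quadruple under $P_a$, relative to $P_0$, is uniformly $1+O(\delta)$. As $\operatorname{Var}h=\min_c\mathbf E(h-c)^2$, variances under the two laws agree up to this factor. $\square$

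The fixed kernel $k_I$ thus has gain tending to one. An oracle that knows $\theta$ has gain asymptotic to $\sqrt D$.

## 3 Choice of kernel

Set $(u_1,u_2,u_3,u_4)=(\phi(x),\phi(x'),-\phi(y),-\phi(y'))$. Under $P_a$ these vectors are independent, and each has mean $a$. From $M$ quadruples we form

$$W=\frac1{\sqrt{12MD}}\sum_{i=1}^MA(v_i),\qquad A(v)=\sum_{r\ne r'}u_ru_{r'}^\top.$$

This matrix is swap-invariant, and is computed in one pass with $O(D^2)$ memory. For $M=m/2$,

$$\mathbf E_aW=\sqrt{m/n_*}\;\theta\theta^\top.\tag{4}$$

Our kernels apply one of the following functions to the eigenvalues of $W$, where $\bar t$ is $t$ clipped to $[-2,2]$:

$$g_\gamma(t)=\frac1{1+\gamma-\sqrt\gamma\,\bar t}\quad(0\le\gamma<1),\qquad g_+(t)=\min\{1,(t-2)_+\}.$$

We take $g_0(W)=I$ even when there are no training data.

**Theorem 1.** *Suppose $m/n_*\to\gamma<\infty$.*

*(i) If $\gamma<1$ and $\theta\sim\Pi$, then every swap-invariant rule $\hat k$ satisfies $J(\hat k)\le(1-\gamma)^{-1/2}+o_P(1)$.*

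*(ii) If $\gamma<1$ and $K=g_\gamma(W)$, then $J(k_K)\to(1-\gamma)^{-1/2}$ in probability, uniformly over $\mathcal A$.*

*(iii) If $\gamma>1$ and $K=\rho I+g_+(W)$, then $J(k_K)\to\infty$ in probability, uniformly over $\mathcal A$.*

The proof uses the probability measures

$$\nu_\gamma(dt)=\frac{\sqrt{(4-t^2)_+}}{2\pi(1+\gamma-\sqrt\gamma\,t)}\,dt+\mathbf 1_{\{\gamma>1\}}\Big(1-\frac1\gamma\Big)\,\delta_{\sqrt\gamma+1/\sqrt\gamma}(dt).$$

Here $\nu_0$ is the semicircle law. Its Stieltjes transform $s(\zeta)=\int(t-\zeta)^{-1}d\nu_0$ is the unique root of $s^2+\zeta s+1=0$ in the upper half plane, for $\operatorname{Im}\zeta>0$. Stieltjes inversion shows that $\nu_\gamma$ has transform $s/(1+\sqrt\gamma\,s)$.

For $\gamma<1$, we have $g_\gamma(t)=\sum_{j\ge0}\gamma^{j/2}U_j(t/2)$ on $[-2,2]$, where the Chebyshev polynomials $U_j(t/2)$ are orthonormal under $\nu_0$. Hence

$$\int g_\gamma\,d\nu_\gamma=\int g_\gamma^2\,d\nu_0=\frac1{1-\gamma}.\tag{5}$$

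We state the spectral limit for general sampling laws, since part (i) needs it for a law with two planted directions.

**Lemma 2.** *Let $v_1,\dots,v_M$ be i.i.d. with density $w$ relative to $P_0$, and let $S=\mathbf EW$. Assume $M/D\to\infty$, $\|w-1\|_\infty\to0$, $\|S\|=O(1)$ and $\|S\|_F^2=o(D)$. Let $\theta$ be a deterministic unit vector with $\|S\theta-\sqrt\gamma\,\theta\|\to0$. Then, for every bounded continuous $g$,*

$$D^{-1}\operatorname{tr}g(W)\xrightarrow{P}\int g\,d\nu_0,\qquad \theta^\top g(W)\theta\xrightarrow{P}\int g\,d\nu_\gamma.$$

*Proof.* Let $X=A(v_1)/\sqrt{12MD}$ and $\epsilon=\sqrt{D/M}$. Then $X$ has rank at most four, and $\|X\|\le C\epsilon$. Under $P_0$ the $u_r$ are independent, centered and isotropic. For a fixed complex matrix $H$, this gives

$$\mathbf E_0[AHA]=12\big((\operatorname{tr}H)I+H^\top\big).$$

For a fixed complex vector $b$, it also gives $\mathbf E_0|b^\top Ab|^2\le C\|b\|^4$. Consequently

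$$\mathbf E\|Xb\|^2\le\frac{C\|b\|^2}M,\qquad \mathbf E|b^\top Xb|^2\le\frac{C\|b\|^4}{MD},\qquad\Big\|M\mathbf E[XHX]-\frac{\operatorname{tr}H}DI\Big\|\le o(1)\|H\|.\tag{6}$$

For the last bound, note that replacing $\mathbf E$ by $\mathbf E_0$ changes $b^\top\mathbf E[XHX]c$ by at most $\|w-1\|_\infty\|H\|\,\mathbf E_0[\|Xb\|\|Xc\|]$.

Fix $\zeta$ with $\operatorname{Im}\zeta>0$. The matrices $G=(W-\zeta I)^{-1}$ and $G'=(W-X-\zeta I)^{-1}$ are symmetric and have bounded norm, and $G'$ is independent of $X$. The resolvent identity gives

$$G=G'-G'XG=G'-G'XG'+G'XGXG'.\tag{7}$$

Thus $\|G-G'\|\le C\epsilon$ and $|\operatorname{tr}(G-G')|\le C\epsilon$. With $b=G'\theta$, we also have

$$|\theta^\top(G-G')\theta|\le|b^\top Xb|+C\epsilon\|Xb\|.$$

By (6) and the Efron–Stein inequality,

$$\operatorname{Var}(D^{-1}\operatorname{tr}G)\le C/D,\qquad\operatorname{Var}(\theta^\top G\theta)\le C(D^{-1}+\epsilon^2).\tag{8}$$

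Next, (7) implies

$$I+\zeta\mathbf EG=M\mathbf E[XG]=S\,\mathbf EG'-M\mathbf E[XG'XG']+M\mathbf E[XG'XGXG'].$$

Between unit vectors $b,c$, the last term is at most $CM\epsilon\,\mathbf E[\|Xb\|\|XG'c\|]\le C\epsilon$. To the middle term we apply (6), conditionally on $G'$, and then (8). With $\tau=D^{-1}\mathbf E\operatorname{tr}G$, the result is

$$\|(S-(\zeta+\tau)I)\,\mathbf EG-I\|\to0.\tag{9}$$

Take the normalized trace, and use $|D^{-1}\operatorname{tr}(S\,\mathbf EG)|\le C\|S\|_F/\sqrt D\to0$. This gives $\tau^2+\zeta\tau+1\to0$. As $\operatorname{Im}\tau\ge0$, we obtain $\tau\to s(\zeta)$. Evaluating (9) between $\theta^\top$ and $\theta$ now gives

$$\mathbf E\,\theta^\top G\theta\to(\sqrt\gamma-\zeta-s)^{-1}=s/(1+\sqrt\gamma\,s).$$

By (8), both Stieltjes transforms converge in probability at every $\zeta$, which implies weak convergence in probability. $\square$

*Proof of Theorem 1.* For $\gamma=0$, part (ii) is Lemma 1. Part (i) then follows from the case $\gamma>0$ by supplying extra observations that the rule ignores, and letting $\gamma\downarrow0$. We therefore assume $\gamma>0$, so that $M/D\to\infty$.

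**Parts (ii) and (iii):** By (4), Lemma 2 applies along every sequence of alternatives. Together with Lemma 1 and (5), it proves (ii). In (iii), $g_+$ vanishes on the support of $\nu_0$ and is positive at the atom of $\nu_\gamma$. Thus $\|K\|_F^2/D\to0$, while $\theta^\top K\theta$ has a positive limit in probability.

**The likelihood ratio:** We turn to (i). Swap each quadruple independently with probability one half, which does not affect the rule. A swap maps $P_a$ to $P_{-a}$, so the new density of a quadruple is

$$\ell_a=\tfrac12\prod_r(1+a^\top u_r)+\tfrac12\prod_r(1-a^\top u_r).$$

Let $L_\theta=\prod_{i\le M}\ell_{\rho\theta}(v_i)$ and $L=\mathbf E_\Pi L_\theta$. Let $Q$ be the joint law of $\theta\sim\Pi$ and the swapped data $V$. For independent $\theta,\theta'\sim\Pi$, put $R=\theta^\top\theta'$ and $\xi=\sqrt D R$. Then

$$Z:=\mathbf E_0[L_\theta L_{\theta'}]=(1+6\rho^4R^2+\rho^8R^4)^M\le e^{(\gamma/2+o(1))\xi^2}.$$

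The variable $\xi$ is a normalized sum of independent signs, conditioned on an event whose probability tends to one. It converges in law to $\xi_\infty\sim\mathcal N(0,1)$, and $P(|\xi|>t)\le Ce^{-t^2/2}$. Since $\gamma<1$, the variables $Z(1+\xi^4)$ are uniformly integrable. Also $Z-e^{\gamma\xi^2/2}\to0$ in probability. Put $\chi=1/(1-\gamma)$. Evaluating $\mathbf E[\xi_\infty^je^{\gamma\xi_\infty^2/2}]$ for $j=0,2,4$ gives

$$\mathbf E_0L^2=\mathbf EZ\to\sqrt\chi,\qquad\mathbf E[Z(\xi^2-\chi)]\to0,\qquad\mathbf E[Z(\xi^4-3\chi^2)]\to0.\tag{10}$$

**Two planted directions:** Let $P_{\theta\theta'}$ have density $L_\theta L_{\theta'}/Z$ relative to $P_0$. Under this law the quadruples are still i.i.d. Their density is $w=1+O(\delta)$, proportional to $\ell_a\ell_b$ with $a=\rho\theta$ and $b=\rho\theta'$. We have

$$\mathbf E_0[(1+a^\top u_r)(1+b^\top u_r)]=1+O(\rho^2),$$

$$\mathbf E_0[u_r(1+a^\top u_r)(1+b^\top u_r)]=a+b+O(\delta\rho).$$

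The second error is in Euclidean norm, and follows from $\|\mathbf E_\mu[f_af_b\phi]\|\le\|f_af_b\|_{L^2(\mu)}\le\delta\rho$. Averaging over the signs of $a$ and $b$, we find in operator norm

$$\mathbf E_{\theta\theta'}A=12(aa^\top+bb^\top)+O(\delta\rho^2),\qquad \mathbf E_{\theta\theta'}W=\sqrt\gamma\,(\theta\theta^\top+\theta'\theta'^\top)+o(1).$$

Lemma 2 therefore applies to both $\theta$ and $\theta'$ along every sequence with $R\to0$. Let $B=g_\gamma(W)$. By (5), the bounded variables

$$\theta^\top B\theta,\qquad\theta'^\top B\theta',\qquad D^{-1}\operatorname{tr}B^2\tag{11}$$

all tend to $\chi$ in $P_{\theta\theta'}$-probability, uniformly over pairs with $|\xi|\le D^{1/4}$.

**Posterior moments:** For $j=2,4$, let $T_j$ be the $j$th moment tensor of $\mathcal N(0,B/D)$, and put

$$\mathcal E_j=D^{j/2}\big\|\mathbf E_Q[\theta^{\otimes j}\mid V]-T_j\big\|_F^2.$$

By Bayes' formula, $\mathbf E_0[L^2\mathcal E_j]=\mathbf E[Z\,\mathbf E_{\theta\theta'}F_j]$, where $F_j=D^{j/2}\langle\theta^{\otimes j}-T_j,\theta'^{\otimes j}-T_j\rangle$. The Gaussian moment formulas give

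$$F_2=\xi^2-\theta^\top B\theta-\theta'^\top B\theta'+D^{-1}\operatorname{tr}B^2,$$

$$F_4=\xi^4-3(\theta^\top B\theta)^2-3(\theta'^\top B\theta')^2+3(D^{-1}\operatorname{tr}B^2)^2+6D^{-2}\operatorname{tr}B^4.$$

For $|\xi|\le D^{1/4}$, the limits in (11) show that their $P_{\theta\theta'}$-means are $\xi^2-\chi+o(1)$ and $\xi^4-3\chi^2+o(1)$. The other pairs contribute $o(1)$, by uniform integrability. Hence (10) gives $\mathbf E_0[L^2\mathcal E_j]\to0$. For any $t,t'>0$, splitting on the event $L\le t$ yields

$$Q(\mathcal E_j>t')\le t+\mathbf E_0[L^2\mathcal E_j]/(tt').$$

Thus $\mathcal E_2$ and $\mathcal E_4$ tend to zero in $Q$-probability.

**Part (i):** Let $K$ be the matrix of $\hat k$ from Lemma 1, scaled so that $\|K\|_F=1$ unless $K=0$. It is a function of $V$ and of any independent randomization used by the rule, on which we condition. Put

$$Y=\sqrt D\,\theta^\top K\theta,\qquad \bar Y=D^{-1/2}\operatorname{tr}(KB).$$

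By Cauchy–Schwarz,

$$|\mathbf E_Q[Y\mid V]-\bar Y|\le\mathcal E_2^{1/2},\qquad\big|\mathbf E_Q[Y^2\mid V]-\bar Y^2-2D^{-1}\operatorname{tr}(KBKB)\big|\le\mathcal E_4^{1/2}.$$

Both $\bar Y$ and $\operatorname{tr}(KBKB)$ are bounded, so $\mathbf E_Q[(Y-\bar Y)^2\mid V]=o_P(1)$. Finally, $\bar Y\le(D^{-1}\operatorname{tr}B^2)^{1/2}=\sqrt\chi+o_P(1)$ by Lemma 2. Lemma 1 completes the proof. $\square$

## 4 Choice of split

We now weigh the gain against the observations it consumes. The *worst-case power* of a rule $\hat k$ is $\inf_{a\in\mathcal A}\mathbf E_a\pi(\hat k)$.

**Theorem 2.** *Suppose $N/n_*\to\Gamma\in(0,\infty)$ and $m/n_*\to\gamma$. If $\gamma<1$, the supremum of the worst-case power over swap-invariant rules converges to*

$$\Phi\left(\sqrt{\frac{\Gamma-\gamma}{3(1-\gamma)}}-z_\alpha\right).\tag{12}$$

*If $1<\gamma<\Gamma$, it converges to one. When the split is optimized as well, the limit is*

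$$\Phi\big(\sqrt{\Gamma/3}-z_\alpha\big)\quad\text{if }\Gamma<1,\qquad\qquad1\quad\text{if }\Gamma>1.$$

*For $\Gamma<1$, this is attained by $k_I$ with no training, and every positive limiting training fraction is strictly worse. When $\gamma<\Gamma$, the kernels of Theorem 1 satisfy (2) under both hypotheses.*

*Proof.* The worst-case power is at most the average power under $\Pi$. The first two claims thus follow by substituting Theorem 1 into (3), with $n/n_*\to\Gamma-\gamma$. For an arbitrary sequence of splits, pass to a subsequence on which $m/n_*$ converges. If $\Gamma<1$, then

$$\frac{\Gamma-\gamma}{1-\gamma}=\Gamma-\frac{\gamma(1-\Gamma)}{1-\gamma}$$

is uniquely maximized at $\gamma=0$. If $\Gamma>1$, take any $\gamma\in(1,\Gamma)$.

Each kernel of Theorem 1 eventually has $\rho I\preceq K\preceq CI$, whatever the training data. Hence $|h_k|\le CD$ and $\sigma_k^2\ge\rho^2D/C$. The left side of (2) is then at most $CD/(n\rho^2)=O(\rho^2)$. $\square$

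The last estimate also holds under any null $p=q\ge c\mu$ with fixed $c>0$, so these tests have asymptotic level $\alpha$ there too.

### 4.1 Testing without a split

The threshold survives when the same data may be used for selection and testing. The next result concerns true rejection probabilities, and covers every swap-invariant test.

**Theorem 3.** *Suppose $N/n_*\to\Gamma\in(0,1)$, and let $\kappa=\sqrt{-\tfrac12\log(1-\Gamma)}$. Every swap-invariant test $\varphi$ with $\limsup\mathbf E_0\varphi\le\alpha$ satisfies*

$$\limsup\,\inf_{a\in\mathcal A}\mathbf E_a\varphi\le\Phi(\kappa-z_\alpha).$$

*Let $W_i$ be the matrix $W$ formed from the first $i$ quadruples, let $K_i=g_{2i/n_*}(W_i)$, and put*

$$T=\frac{\rho^2}{2D}\sum_{i=0}^{N/2-1}\operatorname{tr}\big(K_iA(v_{i+1})\big).$$

*The test that rejects when $T>\kappa z_\alpha$ has asymptotic level $\alpha$ and attains the bound.*

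Since $\frac12\operatorname{tr}(KA(v))=h_k(v)-k(x,y)-k(x',y')$ for $k=k_K$, the statistic $T$ is a linear time statistic with two extra terms and a kernel that is continually updated.

*Proof.* The summands of $T$ are uniformly $O(\rho^2)$. Given the past, the $i$th has mean zero under $P_0$, and mean $\theta^\top K_i\theta/n_*$ under $P_a$. Its conditional variance is $(1+O(\delta))\operatorname{tr}K_i^2/(Dn_*)$ under either law, because $\operatorname{Var}_0\operatorname{tr}(KA)=24\operatorname{tr}K^2$.

Suppose $2i/n_*\to\gamma\in(0,\Gamma)$. By Lemma 2 and (5), $D^{-1}\operatorname{tr}K_i^2\to1/(1-\gamma)$ in $L^1$ under either law, and $\theta^\top K_i\theta$ has the same limit under $P_a$. Write the sums over $i$ as integrals over $\gamma$ and use bounded convergence. The total conditional variance, and the total conditional mean under $P_a$, then converge in probability to

$$\frac12\int_0^\Gamma\frac{d\gamma}{1-\gamma}=\kappa^2.$$

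A martingale with uniformly vanishing increments, whose total conditional variance converges in probability to $\kappa^2$, converges in law to $\mathcal N(0,\kappa^2)$ [9, Ch. 3]. Thus $T$ has limit $\mathcal N(0,\kappa^2)$ under $P_0$, and $\mathcal N(\kappa^2,\kappa^2)$ along every sequence of alternatives. This proves attainment.

For the upper bound, form $L$ from all $N/2$ quadruples. Let $T_\infty\sim\mathcal N(0,\kappa^2)$ and $\Lambda=e^{T_\infty-\kappa^2/2}$. By (10), $\mathbf E_0L^2\to e^{\kappa^2}=\mathbf E\Lambda^2$. Put $\psi_b(t)=\min(b,e^{t-\kappa^2/2})$. Since $T$ is swap-invariant, its limit under the alternatives gives $\mathbf E_0[L\psi_b(T)]\to\mathbf E[\Lambda\psi_b(T_\infty)]$. Expanding the square,

$$\mathbf E_0(L-\psi_b(T))^2\to\mathbf E(\Lambda-\psi_b(T_\infty))^2.$$

The right side vanishes as $b\to\infty$. Hence $\mathbf E_0(L-c)_+\to\mathbf E(\Lambda-c)_+$ for every $c>0$. The average power of $\varphi$ under $\Pi$ is

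$$\mathbf E_0[L\varphi]\le c\,\mathbf E_0\varphi+\mathbf E_0(L-c)_+.$$

For $c=e^{\kappa z_\alpha-\kappa^2/2}$, the limit superior is at most $\mathbf E[\Lambda\mathbf 1_{\{\Lambda>c\}}]=\Phi(\kappa-z_\alpha)$. $\square$

### 4.2 Rules that distinguish the samples

We return to split tests, and allow the kernel to be an arbitrary function of the training data. The best such rule estimates a witness function, as in [13], and uses it as a rank one kernel.

**Theorem 4.** *Suppose $D\rho^2\to\infty$ and $N^3/n_*^2\to\Delta\in(0,\infty)$. The supremum of the worst-case power over all splits and all rules converges to*

$$\Phi\big(\sqrt{8\Delta/243}-z_\alpha\big).$$

*Attaining it requires $m/N\to2/3$. With this split it is attained by the kernel*

$$k(x,x')=f_{\hat a}(x)f_{\hat a}(x'),\qquad\hat a=\frac1{2m}\sum_{i=1}^m\big(\phi(x_i)-\phi(y_i)\big),$$

*which satisfies (2) under both hypotheses.*

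*Proof.* Put $\omega=N\rho^2$. Since $\omega^3\asymp D^2/\rho^2$, we have $\sqrt D=o(\omega)$ and $\omega=o(D)$.

**Upper bound:** Let $K$ be the matrix of the selected kernel, scaled as in the proof of Theorem 1. For a vector $e$ of independent uniform signs and a fixed $K\succeq0$, Theorem 1 of [10] states that

$$P\big(e^\top Ke>\operatorname{tr}K+2\|K\|_F\sqrt t+2\|K\|t\big)\le e^{-t}.$$

Under $\Pi\otimes P_0$, the matrix $K$ is independent of $\theta$. The event

$$\Omega_t=\{D\theta^\top K\theta>\sqrt D+2\sqrt t+2t\}$$

therefore has probability at most $2e^{-t}$ for large $D$.

The log likelihood ratio of the training data is a sum of $2m$ independent terms $\log(1\pm f_a)$. Under $P_a$, each has mean $(1+O(\delta))\rho^2/2$ and variance $O(\rho^2)$. For fixed $\epsilon>0$, the sum is at most $m\rho^2+\epsilon\omega$ with probability tending to one. Take $t=m\rho^2+2\epsilon\omega$. By a change of measure, $\Omega_t$ has probability at most $o(1)+2e^{-\epsilon\omega}$ when $\theta\sim\Pi$ and the data follow $P_{\rho\theta}$. Lemma 1 gives

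$$J(\hat k)\le(2m+o_P(N))\,\rho^2/\sqrt D.\tag{13}$$

Hence $nJ(\hat k)^2/(3n_*)\le2nm^2/(9n_*^2)+o_P(1)$. The product $nm^2$ has its unique maximum $4N^3/27$ at $m=2N/3$. This proves the upper bound and the necessity of the split.

**Attainment:** The vector $\hat a-a$ is the average of $2m$ independent centered vectors, each with squared norm at most $CD$ and covariance $I+O(\delta)$ in operator norm. Thus $\theta^\top\hat a=\rho+O_P(m^{-1/2})=\rho(1+o_P(1))$. Moreover, $\|\hat a-a\|^2$ has mean $(1+O(\delta))D/(2m)$ and variance $O(D^2/m^3+D/m^2)$. As $\rho^2=o(D/m)$, we obtain $\|\hat a\|^2=(1+o_P(1))D/(2m)$. Lemma 1 with $K=\hat a\hat a^\top$ now gives equality in (13), uniformly over $\mathcal A$.

It remains to check (2). For fixed $x$, $f_{\hat a-a}(x)$ averages $2m$ independent centered terms, whose absolute values and variances are at most $CD$. Its fourth moment is therefore $O(D^2/m^2+D^3/m^3)$. Also $\mathbf E_\mu f_a^4\le\rho^2$. Since $h_k=(f_{\hat a}(x)-f_{\hat a}(y))(f_{\hat a}(x')-f_{\hat a}(y'))$, the left side of (2) is at most

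$$\frac{C(\mathbf E_\mu f_{\hat a}^4)^2}{n\|\hat a\|^8}=O_P\left(\frac1N+\frac{D^2}{N^3}+\frac{\rho^4N^3}{D^4}\right)=O_P\left(\frac1N+\rho^8+\frac1{(D\rho^2)^2}\right)=o_P(1).$$

The same calculation applies when $a=0$. $\square$

## 5 Examples

Our first example is modeled on the grid experiment of [8]. Let $\mu$ be an equally weighted mixture of $D$ disjointly supported copies of a fixed distribution. Let $\psi$ be a bounded function with mean zero and variance one under that distribution. Take $\phi_j=\sqrt D\,\psi$ on the $j$th copy, and zero elsewhere. The assumptions of Section 2.2 hold with $\delta=\rho\|\psi\|_\infty$, however slowly $\rho$ tends to zero. The Haar wavelets at one scale on $[0,1]$ are a special case.

For a second example, let $\mu$ have $D$ independent, standardized, uniformly bounded coordinates, and take $\phi(x)=x$. Then $p$ and $q$ differ in mean along an unknown direction. Since $\|f_a\|_\infty\le C\rho\sqrt D$, Theorems 1–3 apply whenever $\rho\sqrt D\to0$.

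The table evaluates the limits in Theorems 2 and 3 at $\alpha=0.05$. All four rows concern swap-invariant procedures.

| $N/n_*$ | 0.5 | 0.9 | 1.1 | 10 |
|---|---|---|---|---|
| Best fixed kernel | 0.11 | 0.14 | 0.15 | 0.57 |
| Best rule, even split | 0.09 | 0.13 | 0.16 | 1 |
| Best rule, best split | 0.11 | 0.14 | 1 | 1 |
| Best test | 0.15 | 0.28 | 1 | 1 |

The best fixed kernel needs about $32n_*$ observations to reach power 0.95, whereas the learned kernel needs $(1+o(1))n_*$. An even split delays the transition until $N=2n_*$.

## 6 Conclusions

We have determined when it pays to learn the kernel of the linear time test. For rules based on its summands, training lowers the worst-case power when $N<n_*$, and can raise it to one when $N>n_*$. Reusing the data improves the power below this threshold, but does not move the threshold. Keeping track of which sample is which reduces the required sample size to order $n_*^{2/3}$, when $D\rho^2\to\infty$.

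These limits belong to the linear time statistic, and not to fast testing in general. With explicit features, the complete U-statistic for $k_I$ can be computed from running sums, and needs only order $n_*^{1/2}$ observations.

Our optimal rules use a known pooled distribution and feature map, and the results are asymptotic. A next step would be to estimate the feature covariance from the stream, and to adapt to $\rho$. The width of the transition at $N=n_*$ also remains open.
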